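# Summable contraction numbers for the V-cycle with overlapping Schwarz smoothers: sharp estimates for rough coefficients in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the V-cycle whose smoother is the symmetric two-level multiplicative Schwarz method with exact subsolvers. We consider linear elements for symmetric uniformly elliptic problems in the plane, with subdomains that are unions of coarsest triangles and overlap on the scale of the coarsest mesh. The coefficient is only measurable, and local midpoint refinement may create any number of hanging nodes.

For a fixed number of smoothing steps, the bounds of Aulisa, Bornia, Calandrini and Capodaglio are constant in the number $J$ of levels under uniform refinement, and tend to one under local refinement. We prove that the contraction numbers tend to zero, even with one smoothing step, and that they are summable over $J$.

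Summability cannot be improved. On the unit square with two subdomains and a fixed number of smoothing steps, every nonnegative summable sequence is, up to a constant and for large $J$, a lower bound for the contraction numbers of a single two-valued coefficient.

## 1. Introduction

The first convergence proofs for the V-cycle used full elliptic regularity. Bramble, Pasciak, Wang and Xu [6] removed this hypothesis, at the price of a bound that worsens with the number $J$ of levels. Bramble and Pasciak [5] obtained level-independent bounds for mildly regular coefficients, also on locally refined meshes. Under partial regularity, Brenner [7] showed that the contraction number improves with the number of smoothing steps.

Aulisa, Bornia, Calandrini and Capodaglio [1] analyzed, without regularity assumptions, V-cycles with smoothers of successive subspace correction (SSC) type [17]. In two of their three applications, the smoother is the two-level multiplicative Schwarz method, with exact subsolvers and an overlap equal to the coarsest mesh size. With $m$ smoothing steps per level, they bound the energy norm of the multigrid error operator $E_J$ by
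$$
\frac{C}{C+2m}\qquad\text{and}\qquad \frac{C(1+J^2)}{C(1+J^2)+2m}.
$$
The first bound is for uniform refinement, and the second is for local refinement with arbitrary hanging nodes. To keep the second away from one, they let the number of steps grow quadratically with the level.

We determine the true dependence on $J$ for planar problems in which the subdomains are unions of coarsest triangles. This covers the level-independent subdomains of [1], but not subdomains that align only with finer meshes. Theorem 1 states that, for every measurable uniformly elliptic symmetric coefficient and every nested sequence of refinement regions,
$$
\sum_{J\ge1}\|E_J\|_E\le C\,N\,\delta^{2m}.
$$
Here $N$ is the number of coarsest triangles. The constants $C$ and $\delta<1$ depend only on the ellipticity ratio, the quasi-uniformity of the coarse mesh and the number of neighbors of a subdomain.

Theorem 2 is a converse for the unit square with two subdomains. Given any nonnegative sequence with $\sum\epsilon_J\le1$, there is one two-valued coefficient for which $\|E_J\|_E\ge c\,\delta_0^{2m}\epsilon_J$ for all $J\ge J_0$, with fixed $c,\delta_0>0$. Thus summability describes exactly the decay that can be guaranteed without regularity. We also show that the remaining smoother of [1], which uses damped Richardson subsolvers, does need a number of steps growing at least linearly with the level.

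The closest earlier idea is Hackbusch's multigrid method of the second kind and its application to the Schwarz iteration [12]. There, Sobolev regularity of the iterates gives contraction numbers that decay like a power of the mesh size. Other multilevel methods with Schwarz smoothers are studied in [8, 11]. The regularity used in [12] is unavailable here, and for measurable coefficients finite element solutions may converge arbitrarily slowly [3]. We know of no earlier summability estimate for the contraction numbers, nor of a converse. The uniform bound for the smoother alone (Lemma 5) is of a known type [5, 10].

Several of our tools are borrowed. Discrete Caccioppoli inequalities go back to [13]; see also [9]. We use the absorption argument of Simon [15] and the hole-filling argument of Widman [16]. The interior compactness of harmonic functions for rough coefficients is exploited in [2, 4]. The main new step, Lemma 4, combines this compactness with the orthogonality of dual solutions belonging to different levels.

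Section 2 describes the algorithm, Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 lists what remains open.

## 2. The multigrid algorithm

### 2.1. Model problem and finite element discretization

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon. Let $\Theta$ be a measurable symmetric matrix field with $|\xi|^2\le\Theta\xi\cdot\xi\le\kappa|\xi|^2$, and set
$$
a(u,v)=\int_\Omega\Theta\nabla u\cdot\nabla v,\qquad \|v\|_E^2=a(v,v),\qquad u,v\in H_0^1(\Omega).
$$
We extend functions by zero, and $\Theta$ by the identity. The symbol $\|\cdot\|_E$ also denotes the induced operator norm. We write $\|\cdot\|_G$ for the norm of $L^2(G)$, omitting $G=\mathbb R^2$. Triangles are closed and discs are open. The disc concentric with $B$ and $t$ times as large is $tB$.

Let $\mathcal T_0$ be a conforming triangulation of $\Omega$ with $N$ triangles. Extend it to a conforming triangulation $\overline{\mathcal T}_0$ of the plane, with diameters at most $h_0$ and inradii at least $\sigma h_0$. Let $\overline{\mathcal T}_k$ result from $k$ uniform midpoint refinements, and put $h_k=2^{-k}h_0$. Let $\overline V_k$ be the space of continuous piecewise affine functions on $\overline{\mathcal T}_k$, with nodal interpolant $\mathcal I_k$.

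**Definition 1 (Spaces $V_k$).** Let $\overline\Omega=\Omega_0\supset\Omega_1\supset\cdots$, where $\Omega_k$ is a union of triangles of $\overline{\mathcal T}_{k-1}$ for $k\ge1$. A triangle $T\in\overline{\mathcal T}_l$ is *frozen* if $T\not\subset\Omega_{l+1}$. The space $V_k$ consists of the functions in $\overline V_k$ that vanish outside $\Omega$ and are affine on every frozen triangle. We put $V_k(D)=\{v\in V_k:\operatorname{supp}v\subset D\}$.

These are the locally refined spaces of [1], with no restriction on hanging nodes. Uniform refinement is the case $\Omega_k=\overline\Omega$.

### 2.2. The SSC smoother and the error operator

On each level $k\ge1$ choose subdomains $D_1,\dots,D_p$. They may depend on $k$.

**Assumption 1.** Each $D_i$ is a union of triangles of $\mathcal T_0$ and meets at most $g$ of the subdomains, itself included. For each vertex $x$ of $\mathcal T_0$ there is an index $i(x)$ such that $D_{i(x)}$ contains all triangles of $\mathcal T_0$ at $x$.

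Let $P_k$ and $P_k^i$ be the $a$-orthogonal projections onto $V_k$ and $V_k(D_i)$. The smoothing error operator on $V_k$ is
$$
S_k=F_k(I-P_0)F_k^*,\qquad F_k=(I-P_k^p)\cdots(I-P_k^1),
$$
where $*$ denotes the $a$-adjoint. With $m_k\ge1$ pre- and post-smoothing steps, the V-cycle has the error operator
$$
E_0=0,\qquad E_k=S_k^{m_k}\,[I-(I-E_{k-1})P_{k-1}]\,S_k^{m_k}.
$$
Writing $u=S_k^{m_k}v$, we have
$$
a(E_kv,v)=\|(I-P_{k-1})u\|_E^2+a(E_{k-1}P_{k-1}u,P_{k-1}u).\tag{1}
$$
By induction, $E_k$ is $a$-symmetric and $0\le E_k\le S_k^{2m_k}\le I$.

## 3. Convergence analysis

Throughout this section Assumption 1 holds, and constants depend only on $\kappa$, $\sigma$ and $g$. The letter $D$ denotes an arbitrary union of triangles of $\mathcal T_0$.

### 3.1. Cutoff functions on irregular grids

Let $\mathcal M_l$ be the set of midpoints of the edges of $\overline{\mathcal T}_{l-1}$. If $x\in\mathcal M_l$ bisects the edge $[x',x'']$, let $\varphi_x\in\overline V_l$ be its hat function, and define the surplus
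$$
s_x(f)=f(x)-\tfrac12\bigl(f(x')+f(x'')\bigr).
$$
Then $\mathcal I_lf-\mathcal I_{l-1}f=\sum_{x\in\mathcal M_l}s_x(f)\varphi_x$. Call $x$ *free* if neither of the two triangles of $\overline{\mathcal T}_{l-1}$ containing it is frozen. In that case $\varphi_x\in V_l$.

For $v\in V_k$ we have $\mathcal I_{k-1}v\in V_{k-1}$. Hence scaling gives
$$
\|(I-P_{k-1})v\|_E^2\le C\sum_{x\in\mathcal M_k}s_x(v)^2,\qquad |s_x(v)|\le C\|\nabla v\|_{B(x,h_k)}\quad(x\in\mathcal M_k).\tag{2}
$$
We also need Yserentant's upper bound for the hierarchical basis [18]. For $T\in\overline{\mathcal T}_j$ and any coefficients $c_x$,
$$
\Big\|\nabla\sum_{l=j+1}^k\sum_{x\in\mathcal M_l}c_x\varphi_x\Big\|_T^2\le C\sum_{l=j+1}^k\ \sum_{x\in\mathcal M_l\cap T}c_x^2.\tag{3}
$$

Fix $D$ and $j\ge0$. Call $T\in\overline{\mathcal T}_j$ *inactive* if $T\not\subset D\cap\Omega_j$. Every $u\in V_k(D)$ is affine on an inactive triangle. Let $\pi_jf\in\overline V_j$ agree with $f$ at the vertices of inactive triangles and vanish at all other vertices. This operator is modeled on a construction in [6], and it does not depend on $k$.

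For $T\in\overline{\mathcal T}_j$, let $T'$ be the union of $T$ and its three neighbors, and let $T^*$ be the set of points within distance $2h_j$ of $T$. Equivalence of norms on inactive triangles gives, for $u\in V_k(D)$ and $\mu\in\mathbb R$,
$$
\|\pi_j(u-\mu)\|_{T'}+h_j\|\nabla\pi_j(u-\mu)\|_{T}\le C\|u-\mu\|_{T^*}.\tag{4}
$$

**Lemma 1.** *Let $j\le k$, $u\in V_k(D)$, $\mu\in\mathbb R$ and $z=u-\mu-\pi_j(u-\mu)$. For each $\chi\in\overline V_j$ there is $u_\chi\in V_k(D)$, linear in $\chi$, with the following properties on every $T\in\overline{\mathcal T}_j$.*

(i) *If $\chi$ is constant on $T$, then $u_\chi=\chi z$ on $T$.*

(ii) *If $0\le\chi\le1$, then $\|\nabla u_\chi-\chi\nabla u\|_T\le Ch_j^{-1}\|u-\mu\|_{T^*}$.*

*Proof.* Define
$$
u_\chi=\mathcal I_j(\chi z)+\sum_{l=j+1}^k\ \sum_{x\in\mathcal M_l\text{ free}}s_x(\chi z)\varphi_x .
$$
Since $z$ vanishes on inactive triangles, so does each term. The first term is a function of $\overline V_j$ supported in $D\cap\Omega_j$, and therefore lies in $V_j$. Hence $u_\chi\in V_k(D)$.

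We have $u_\chi=\mathcal I_k(\chi z)-\rho$, where $\rho$ is the corresponding sum over the midpoints that are not free. Such a midpoint $x\in\mathcal M_l$ lies in a frozen triangle $\tau_x\in\overline{\mathcal T}_{l-1}$, on which both $z$ and $\chi$ are affine. Therefore
$$
s_x(\chi z)=-\tfrac14\bigl(\chi(x')-\chi(x'')\bigr)\bigl(z(x')-z(x'')\bigr).
$$
This proves (i).

If $0\le\chi\le1$, the same formula gives $|s_x(\chi z)|\le Ch_j^{-1}h_l\|\nabla z\|_{\tau_x}$. For $x\in T$, the triangle $\tau_x$ lies in $T'$. Group these triangles according to the maximal frozen triangle $\tau\subset T'$ of level at least $j$ that contains them. By (3), a geometric sum over $l$, and the inverse inequality on $\tau$,
$$
\|\nabla\rho\|_T^2\le Ch_j^{-2}\sum_\tau(\operatorname{diam}\tau)^2\|\nabla z\|_\tau^2\le Ch_j^{-2}\|z\|_{T'}^2 .
$$
On each triangle of $\overline{\mathcal T}_k$ we have, pointwise,
$$
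|\nabla\mathcal I_k(\chi z)-\chi\nabla z|\le C|\nabla\chi|\,(|z|+h_k|\nabla z|).
$$
By the inverse inequality, the $L^2(T)$ norm of the left side is at most $Ch_j^{-1}\|z\|_T$. Now (4) gives (ii). ∎

### 3.2. Local estimates for discrete harmonic functions

We say that $u\in V_k(D)$ is *harmonic* in an open set $O$ if $a(u,\psi)=0$ for all $\psi\in V_k(D)$ supported in $O$.

**Lemma 2.** *Let $B$ be a disc of radius $r\le h_0$. Let $u\in V_k(D)$ and $v\in H_0^1(\Omega)$ satisfy $a(u-v,\psi)=0$ for all $\psi\in V_k(D)$ supported in $2B$. Then, for all $\mu\in\mathbb R$ and $\varepsilon>0$,*
$$
\|\nabla u\|_B\le\varepsilon\|\nabla u\|_{2B}+C_\varepsilon\bigl(r^{-1}\|u-\mu\|_{2B}+\|\nabla v\|_{2B}\bigr).
$$

*Proof.* Choose $j$ with $r/16<h_j\le r/8$. If $j>k$, the inverse inequality on $\overline{\mathcal T}_j$ proves the claim.

Otherwise let $\chi\in\overline V_j$ equal one at the vertices of the triangles meeting $B$, and zero at all other vertices. By Lemma 1, both $u_\chi$ and $R=\nabla u_\chi-\chi\nabla u$ are supported in $2B$, and $\|R\|\le Cr^{-1}\|u-\mu\|_{2B}$. Thus
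$$
\|\nabla u\|_B^2\le\int\chi\,\Theta\nabla u\cdot\nabla u=a(v,u_\chi)-\int\Theta\nabla u\cdot R .
$$
The right side is at most $\kappa\|\nabla v\|_{2B}(\|\nabla u\|_{2B}+\|R\|)+\kappa\|\nabla u\|_{2B}\|R\|$. Young's inequality completes the proof. ∎

Write $\|u\|_{-1,O}=\sup\{\int u\psi:\psi\in H_0^1(O),\ \|\nabla\psi\|\le1\}$. This quantity increases with $O$.

**Lemma 3.** *If $B$ has radius $r\le h_0$ and $u\in V_k(D)$ is harmonic in $3B$, then*
$$
\|\nabla u\|_B+r^{-1}\|u\|_B\le Cr^{-2}\|u\|_{-1,3B}.
$$

*Proof.* On a disc $B'$ of radius $t$, compactness of $H^1\subset L^2$ and scaling give Ehrling's inequality
$$
t^{-1}\|u\|_{B'}\le\varepsilon\|\nabla u\|_{B'}+C_\varepsilon t^{-2}\|u\|_{-1,B'}.\tag{5}
$$
Let $M<\infty$ be the supremum of $t^2\|\nabla u\|_{B'}$ over all discs with $3B'\subset3B$. For such a disc, Lemma 2 and (5), applied on $2B'$, yield
$$
t^2\|\nabla u\|_{B'}\le\varepsilon t^2\|\nabla u\|_{2B'}+C_\varepsilon\|u\|_{-1,3B}.
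$$
Cover $2B'$ by a bounded number of discs of radius $t/3$ centered in $2B'$. They all compete in the supremum, so $t^2\|\nabla u\|_{2B'}\le CM$. A small $\varepsilon$ gives $M\le C\|u\|_{-1,3B}$. Finally, (5) bounds $\|u\|_B$. ∎

The next lemma replaces elliptic regularity.

**Lemma 4.** *Let $B$ be a disc of radius $r=h_n$. There are numbers $\epsilon_k(B,D)\ge0$, $k\ge n+4$, with $\sum_k\epsilon_k(B,D)\le C$, such that*
$$
\sum_{x\in\mathcal M_k\cap B}s_x(u)^2\le\epsilon_k(B,D)\,\|\nabla u\|_{6B}^2
$$
*for every $u\in V_k(D)$ that is harmonic in $6B$.*

*Proof.* Let $\epsilon_k$ be the best constant. It is finite by (2), and we discard the levels at which it is zero. By finite dimensionality there are $u_k\in V_k(D)$, harmonic in $6B$, and a functional $\ell_k=\sum_{x\in\mathcal M_k\cap B}b_xs_x$ such that
$$
\|\nabla u_k\|_{6B}=1,\qquad\sum_x b_x^2=1,\qquad\ell_k(u_k)=\epsilon_k^{1/2}.
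$$

*Step 1: dual solutions.* Let $U_k$ be the space of functions in $V_k(D)$ supported in $6B$. These spaces are nested. Define $y_k\in U_k$ by
$$
a(y_k,\psi)=\ell_k(\psi)\qquad\text{for all }\psi\in U_k .
$$
By (2), $\|y_k\|_E\le C$. Since $\ell_k$ vanishes on $U_{k-1}$, the $y_k$ are pairwise $a$-orthogonal. Bessel's inequality shows that every linear functional $f$ on $\bigcup_kU_k$ with $|f(v)|\le L\|\nabla v\|$ satisfies
$$
\sum_kf(y_k)^2\le CL^2.\tag{6}
$$
Let $(\lambda_i,e_i)$ be the $L^2$-orthonormal Dirichlet eigenpairs of $-\Delta$ on $6B$, so that $\lambda_i\ge ci/r^2$. Applying (6) to $f(v)=\int ve_i$, with $L=\lambda_i^{-1/2}$, gives
$$
\sum_k\|y_k\|_{-1,6B}^2=\sum_i\lambda_i^{-1}\sum_k\Big(\int y_ke_i\Big)^2\le C\sum_i\lambda_i^{-2}\le Cr^4.\tag{7}
$$
Moreover, $y_k$ is harmonic in $6B\setminus\overline{2B}$. Cover $A=5B\setminus3B$ by a bounded number of discs of radius $r/3$ centered in $A$. Lemma 3 gives
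$$
\|\nabla y_k\|_A+r^{-1}\|y_k\|_A\le Cr^{-2}\|y_k\|_{-1,6B}.\tag{8}
$$

*Step 2: a discrete Green formula.* Put $j=n+3$. Let $\mathcal F$ be the set of triangles of $\overline{\mathcal T}_j$ meeting $4B$; it has at most $C$ elements. Let $\chi\in\overline V_j$ equal one at their vertices and zero at all other vertices. Every other triangle $T$ on which $\chi\not\equiv0$ satisfies $T^*\subset A$.

Apply Lemma 1 to $u_k$, with $\mu$ its mean over $6B$, and to $y_k$, with $\mu=0$. The resulting functions $(u_k)_\chi$ and $(y_k)_\chi$ lie in $U_k$. Put
$$
R=\nabla(u_k)_\chi-\chi\nabla u_k,\qquad R'=\nabla(y_k)_\chi-\chi\nabla y_k .
$$
On each $T\in\mathcal F$ the difference $(u_k)_\chi-u_k$ is affine. Since $k>j$, it follows that $\ell_k(u_k)=\ell_k((u_k)_\chi)$. Using also the harmonicity of $u_k$, we obtain
$$
\epsilon_k^{1/2}=a\bigl(y_k,(u_k)_\chi\bigr)-a\bigl(u_k,(y_k)_\chi\bigr)=\int\Theta\nabla y_k\cdot R-\int\Theta\nabla u_k\cdot R'.
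$$

By Lemma 1 and Poincaré's inequality, $\|R\|\le C$. On $T\in\mathcal F$, the field $R$ is a constant vector of length at most $C/r$, and $R'=-\nabla\pi_jy_k$. The remaining triangles contribute at most $C(\|\nabla y_k\|_A+r^{-1}\|y_k\|_A)$. Hence (8) gives
$$
\epsilon_k\le Cr^{-4}\|y_k\|_{-1,6B}^2+C\sum_{T\in\mathcal F}\Big(\Big|r^{-1}\!\int_T\Theta\nabla y_k\Big|^2+\big|r\,(\nabla\pi_jy_k)|_T\big|^2\Big).
$$
The last sum involves a bounded number of linear functionals that do not depend on $k$. Each satisfies $|f(v)|\le C\|\nabla v\|$ on $\bigcup_kU_k$. For those containing $\pi_j$, this follows from (4) and Friedrichs' inequality on $6B$. Summing over $k$ and using (6) and (7) proves the lemma. ∎

### 3.3. Smoothing and approximation properties

**Lemma 5.** *There is $\delta\in(0,1)$ such that $\|S_k\|_E=\|F_k(I-P_0)\|_E^2\le\delta$ for all $k\ge1$.*

*Proof.* Let $v\in V_k$. Its Scott–Zhang interpolant $v_0\in V_0$ [14] gives $u=v-v_0$ with $\|\nabla u\|+h_0^{-1}\|u\|\le C\|\nabla v\|$.

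Let $\chi_i\in\overline V_0$ equal one at the vertices $x$ of $\mathcal T_0$ with $i(x)=i$, and zero at all other vertices. Apply Lemma 1 with $j=0$, $\mu=0$ and $D=\overline\Omega$, so that $z=u$. The functions $v_i=u_{\chi_i}$ lie in $V_k(D_i)$ and sum to $u$. At most three of them are nonzero on any coarse triangle, so
$$
\sum_{i\ge1}\|v_i\|_E^2\le K_0\|v\|_E^2
$$
with $K_0$ independent of $k$.

The rest is the usual SSC argument [17]. Put $c_0=P_0v$ and $c_i=P_k^i(v-c_0-\dots-c_{i-1})$. Then
$$
Q:=\sum_{i=0}^p\|c_i\|_E^2=\|v\|_E^2-\|F_k(I-P_0)v\|_E^2 .
$$
Also $a(v,v_i)=\sum_{l\le i}a(c_l,v_i)$ for $0\le i\le p$. Summing over $i$ and using Assumption 1,
$$
\|v\|_E^2=a(c_0,v)+\sum_{1\le l\le i\le p}a(c_l,v_i)\le(1+g\sqrt{K_0})\,Q^{1/2}\|v\|_E .
$$
Take $\delta=1-(1+g\sqrt{K_0})^{-2}$. ∎

For the next two lemmas, let $w^0\in V_k$ with $\|w^0\|_E=1$, and put $w^i=(I-P_k^i)w^{i-1}$. Thus $w^p=F_kw^0$. We first control the energy near the coarse vertices, where interfaces may cross.

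**Lemma 6.** *There is $\alpha>0$ such that, for every vertex $x_0$ of $\mathcal T_0$, every $i\ge i(x_0)$ and every $r>0$,*
$$
\|\nabla w^i\|_{B(x_0,r)}^2\le C(r/h_0)^\alpha .
$$

*Proof.* Put $B_r=B(x_0,r)$, $r_0=\sigma h_0$ and $\Phi_u(r)=\|\nabla u\|_{B_r}^2$. The disc $B_{r_0}$ lies in the union of the coarse triangles at $x_0$.

Suppose that $u\in V_k(D)$ satisfies $a(u-v,\psi)=0$ for all $\psi\in V_k(D)$ supported in $B_{r_0}$. Let $r\le r_0$ and $0<t\le1/2$, and let $\mu$ be the mean of $u$ over $B_r$. The planar Sobolev–Poincaré inequality gives
$$
r^{-1}\|u-\mu\|_{B_r}\le Cr^{-1}\int_{B_r}|\nabla u|\le Ct\,\Phi_u(r)^{1/2}+C\bigl(\Phi_u(r)-\Phi_u(tr)\bigr)^{1/2}.
$$
Insert this in Lemma 2, with $B=B_{r/2}$ and $\varepsilon=1/4$. After fixing a small $t$, we obtain
$$
\Phi_u(tr)\le\tfrac12\Phi_u(r)+C_1\bigl(\Phi_u(r)-\Phi_u(tr)+\Phi_v(r)\bigr).
$$
Hence $\Phi_u(tr)\le\vartheta\Phi_u(r)+\Phi_v(r)$, where $\vartheta=(C_1+\frac12)/(C_1+1)<1$. Put $\beta=(1+\vartheta)/2$. If $\Phi_v(t^nr_0)\le M\beta^n$ for all $n\ge0$, induction gives
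$$
\Phi_u(t^nr_0)\le\Big(\Phi_u(r_0)+\frac{M}{\beta-\vartheta}\Big)\beta^n.\tag{9}
$$

Apply (9) first to $u=w^{i(x_0)}$, with $v=0$ and $D=\overline\Omega$. For each later index with $x_0\in D_i$, apply it to $u=P_k^iw^{i-1}$, with $v=w^{i-1}$ and $D=D_i$. There are at most $g$ such indices, and the other corrections vanish on $B_{r_0}$. All these functions have energy norm at most one. The claim follows with $\alpha$ defined by $t^\alpha=\beta$, since it is trivial for $r\ge r_0$. ∎

**Lemma 7 (Approximation property).** *There are numbers $\eta_k$ with $\sum_{k\ge1}\eta_k\le CN$ such that*
$$
\|(I-P_{k-1})F_k\|_E^2\le\eta_k .
$$

*Proof.* Let $w=w^p$. By (2), it suffices to bound the sum of $s_x(w)^2$ over $x\in\mathcal M_k\cap\overline\Omega$.

*Step 1: a covering.* For a vertex $x_0$ of $\mathcal T_0$, let $K\subset\overline\Omega$ be the set on which its coarse hat function is at least $1/3$. These sets cover $\overline\Omega$, and there are at most $3N$ of them. Fix one.

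By shape regularity there is $c_0\in(0,1)$ with the following property. For $y\in K\setminus\{x_0\}$, the disc $B(y,c_0|y-x_0|)$ lies in the union of two triangles $T^+,T^-\in\overline{\mathcal T}_0$ that share an edge ending at $x_0$.

Fix $n_0$ with $2^{-n_0}\le c_0/12$. For each $n\ge0$, cover
$$
\{y\in K:h_{n+1}<|y-x_0|\le h_n\}
$$
by a family $\mathcal B_n$ of at most $C$ discs of radius $h_{n+n_0}$ centered in this set. For $B\in\mathcal B_n$, the disc $6B$ lies in such a pair $T^+\cup T^-$ and in $B(x_0,2h_n)$. Let $D^\pm$ be the union of all triangles of $\mathcal T_0$ other than $T^\mp$. None of these choices depends on $k$.

*Step 2: the structure of $w$ on $6B$.* Let $i_*$ be the last index for which $D_i$ contains each of $T^+,T^-$ that lies in $\overline\Omega$. Then $i_*\ge i(x_0)$, and $u=w^{i_*}\in V_k(\overline\Omega)$ is harmonic in $6B$. Put
$$
u^\pm=\sum_{i>i_*,\ D_i\supset T^\pm}(w^i-w^{i-1}).
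$$
No later subdomain contains both triangles. Hence $u^\pm\in V_k(D^\pm)$, and $w=u+u^++u^-$ on $T^+\cup T^-$. If one of the triangles lies outside $\overline\Omega$, both sums are empty.

We claim that $u^+\in V_k(D^+)$ is harmonic in $6B$, and we may assume that its sum is not empty. A test function $\psi\in V_k(D^+)$ supported in $6B$ is supported in $T^+$. On this triangle $u^+=w^i-u$, where $i$ is the last index with $D_i\supset T^+$. Both $a(w^i,\psi)$ and $a(u,\psi)$ vanish, which proves the claim. The same argument applies to $u^-$.

*Step 3: summation.* By Lemma 6, the squared gradient norms of $u$, $u^+$ and $u^-$ on $6B$ are at most $C2^{-\alpha n}$. For $k\ge n+n_0+4$, Lemma 4 therefore gives
$$
\sum_{x\in\mathcal M_k\cap B}s_x(w)^2\le C2^{-\alpha n}\bar\epsilon_k(B),
$$
where $\bar\epsilon_k(B)=\epsilon_k(B,\overline\Omega)+\epsilon_k(B,D^+)+\epsilon_k(B,D^-)$.

The points of $K$ not covered by these generations lie within distance $Ch_k$ of $x_0$. By (2) and Lemma 6, they contribute at most $C2^{-\alpha k}$. Thus
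$$
\sum_{x\in\mathcal M_k\cap K}s_x(w)^2\le C2^{-\alpha k}+C\sum_{0\le n\le k-n_0-4}2^{-\alpha n}\sum_{B\in\mathcal B_n}\bar\epsilon_k(B).
$$
The right side does not depend on $w^0$, and by Lemma 4 its sum over $k$ is at most $C$. Adding over the vertices $x_0$ completes the proof. ∎

### 3.4. Error bound

**Theorem 1.** *Consider the planar problem of Section 2 under Assumption 1. There are $C$ and $\delta\in(0,1)$, depending only on $\kappa$, $\sigma$ and $g$, with the following property. If $m_k\ge m\ge1$ for all $k$, then*
$$
\|E_J\|_E\le\delta^{2m_J}\quad(J\ge1),\qquad\sum_{J\ge1}\|E_J\|_E\le CN\delta^{2m}.
$$
*In particular, $\|E_J\|_E\to0$ as $J\to\infty$.*

*Proof.* The first bound follows from $E_J\le S_J^{2m_J}$ and Lemma 5. Since $S_k^{m_k}=F_k(I-P_0)F_k^*S_k^{m_k-1}$, Lemmas 5 and 7 give
$$
\|(I-P_{k-1})S_k^{m_k}\|_E^2\le\eta_k\,\delta^{2m-1}.
$$
By (1),
$$
\|E_k\|_E\le\delta^{2m-1}\eta_k+\delta^{2m}\|E_{k-1}\|_E .
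$$
Summing over $1\le k\le J$ yields
$$
(1-\delta^{2m})\sum_{k=1}^J\|E_k\|_E\le CN\delta^{2m-1}.
$$
The second bound follows. ∎

## 4. Lower bounds for two refinement applications

### 4.1. Uniform refinement: two overlapping subdomains and exact subsolvers

**Definition 2.** Let $\Omega=(0,1)^2$. Let $\mathcal T_0$ consist of $4\times4$ equal squares, each cut along the diagonal parallel to $(1,1)$, and refine uniformly. On every level take
$$
D_1=[0,\tfrac34]\times[0,1],\qquad D_2=[\tfrac14,1]\times[0,1].
$$
Fix $\kappa>1$, and let $\Theta=\theta(x_1)I$ with $\theta$ measurable and $1\le\theta\le\kappa$.

Assumption 1 holds for this example. The constants in this subsection depend only on $\kappa$.

**Lemma 8.** *There are $\delta_0\in(0,1)$ and a nonzero $w\in H_0^1(\Omega)$ with $\Delta w=0$ off the line $x_1=1/4$, such that the following holds. For each $\theta$ and $J\ge1$ there is $w_J$ in the range of $F_J$ with $\|w_J\|_E\le C$ and*
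$$
\|E_J\|_E\ge c\,\delta_0^{2m_J}\|(I-P_{J-1})w_J\|_E^2\tag{10}
$$
*for every choice of the $m_k$. Moreover, $w_J\to w$ in $H_0^1(\Omega)$ along any sequence for which $J\to\infty$ and $\theta\to1$ in measure.*

*Proof.* Define $F$ and $S=F(I-P_0)F^*$ on $H_0^1(\Omega)$ as in Section 2.2, with $\theta=1$ and with the $H_0^1$ spaces of the two strips as subspaces.

By separation of variables, $F^*$ maps $\min(x_1,1-x_1)\sin(n\pi x_2)$ to a function $f_n(x_1)\sin(n\pi x_2)$ with $f_n(3/4)>0$. Thus $F^*$ has infinite rank. Since $V_0$ is finite dimensional, $S\ne0$.

Let $\delta_0=\|S\|_E/2$ and $f(t)=\max(t-\delta_0,0)$. Choose $e$ with $w=f(S)e\ne0$. Then $w$ lies in the range of $F$, so $\Delta w=0$ on both sides of $x_1=1/4$.

For general $\theta$, put $w_J=f(S_JP_J)e$. Then $\|w_J\|_E\le\|e\|_E\le C$, and $w_J$ is a combination of eigenvectors of $S_J$ with eigenvalues above $\delta_0$. Hence $w_J=S_J^{m_J}v$ for some $v$ with $\|v\|_E\le C\delta_0^{-m_J}$. Now (10) follows from (1).

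For the last claim, we show that each projection in $S_JP_J$ converges strongly to its counterpart for $\theta=1$ and $J=\infty$. Let $u_J$ and $u$ be the two projections of a fixed $v$. Choose $\tilde u_J\to u$ in the corresponding discrete subspaces, and put $\psi=u_J-\tilde u_J$. Then
$$
\|\psi\|_E^2=a(u-\tilde u_J,\psi)+\int(\theta-1)\nabla(v-u)\cdot\nabla\psi .
$$
Dominated convergence gives $\psi\to0$. Thus polynomials in $S_JP_J$ converge strongly. The energy norms are uniformly equivalent, so uniform polynomial approximation of $f$ on $[0,1]$ gives $w_J\to w$. ∎

Let $h=2^{-J-2}$ be the side of the squares on level $J$, and let $\Sigma_i=(ih,(i+1)h)\times(0,1)$ be the $i$th column.

**Lemma 9.** *There are an interval $Y\subset(0,1)$, an integer $J_0$ and $c>0$ with the following property. Suppose that $\theta=1$ outside $Y$, that $J\ge J_0$, and that $[2lh,(2l+2)h]\subset Y$. If $\theta=1$ on the left half of this interval and $\theta=\kappa$ on its right half, then*
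$$
\|\nabla(I-P_{J-1})w_J\|_{\Sigma_{2l}\cup\Sigma_{2l+1}}^2\ge ch .
$$

*Proof.* Since $w\neq0$, we can choose $X=(0,\frac14)$ or $X=(\frac14,1)$ so that $\partial_1w\not\equiv0$ on $X\times(0,1)$. Choose $\zeta\in C_c^\infty(0,1)$ so that the continuous function
$$
G(t)=\int_0^1\partial_1w(t,x_2)\zeta(x_2)\,dx_2
$$
exceeds $2$ somewhere in $X$. For $v\in V_J$, write $v_{i,n}=v(ih,nh)$ and
$$
G_i(v)=\sum_n(v_{i+1,n}-v_{i,n})\zeta(nh).
$$
We have $\sum_n(v_{i+1,n}-v_{i,n})^2=\|\partial_1v\|_{\Sigma_i}^2$, so
$$
|G_i(v)|\le Ch^{-1/2}\|\nabla v\|_{\Sigma_i}.\tag{11}
$$
Also $hG_i(v)=\int_{\Sigma_i}\zeta_h\,\partial_1v$. Here $\zeta_h$ equals $\zeta(nh)$ on the triangles having a horizontal edge in row $n$, and it converges uniformly to $\zeta(x_2)$.

*Step 1: the averaged flux is Lipschitz.* Write $u=w_J$, and let $\theta_i$ be the mean of $\theta$ over $(ih,(i+1)h)$. Since $u$ lies in the range of $F_J$, it satisfies the finite element equation at all interior nodes with $ih\in X$. This equation reads
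$$
\theta_i(u_{i+1,n}-u_{i,n})-\theta_{i-1}(u_{i,n}-u_{i-1,n})+b_i(u_{i,n+1}-2u_{i,n}+u_{i,n-1})=0,
$$
where $b_i\in[1,\kappa]$ does not depend on $n$. Multiply by $\zeta(nh)$ and sum by parts in $n$. For $q_i=\theta_iG_i(u)$ we obtain
$$
|q_i-q_{i-1}|\le Ch^2\sum_n|u_{i,n}|\le Ch^2\sum_{i',n}|u_{i'+1,n}-u_{i',n}|\le Lh,\tag{12}
$$
with $L$ independent of $\theta$ and $J$.

*Step 2: the averaged flux is positive.* Choose dyadic rationals $t$ and $s_0>0$ such that $[t-s_0,t+s_0]\subset X$, $G\ge2$ on $[t-s_0,t]$, and $4Ls_0\le1$.

By the convergence in Lemma 8, there are $s\in(0,s_0)$ and $J_0$ with the following property. Whenever $J\ge J_0$ and $\theta=1$ outside $Y=(t,t+s)$, the average of $G_i(u)$ over the columns above $[t-s_0,t]$ is at least $3/2$. On these columns $q_i=G_i(u)$. By (12), $q_i\ge1$ on every column above $Y$. For the pair of columns in the statement, it follows that
$$
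G_{2l}(u)-G_{2l+1}(u)=q_{2l}-\kappa^{-1}q_{2l+1}\ge1-\kappa^{-1}-Lh.\tag{13}
$$

*Step 3: comparison with the coarser level.* Let $v=P_{J-1}u$. In an even row $n$, the horizontal differences of $v$ in columns $2l$ and $2l+1$ have a common value $d_n$. In an odd row $n$, they are $d_{n+1}$ and $d_{n-1}$, respectively. Therefore
$$
|G_{2l}(v)-G_{2l+1}(v)|=\Big|\sum_{n\text{ even}}d_n\bigl(\zeta(nh-h)-\zeta(nh+h)\bigr)\Big|\le Ch^{1/2}.
$$
After increasing $J_0$, this estimate and (13) give
$$
G_{2l}(u-v)-G_{2l+1}(u-v)\ge\tfrac12(1-\kappa^{-1}).
$$
The lemma follows from (11). ∎

**Theorem 2.** *In the setting of Definition 2 there are $c>0$, $\delta_0\in(0,1)$ and $J_0$, depending only on $\kappa$, with the following property. For every nonnegative sequence with $\sum_{J\ge J_0}\epsilon_J\le1$ there is a coefficient $\theta$, with values in $\{1,\kappa\}$, such that*
$$
\|E_J\|_E\ge c\,\delta_0^{2m_J}\epsilon_J\qquad\text{for all }J\ge J_0
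$$
*and for every choice of the numbers of smoothing steps.*

*Proof.* Take $Y$ and $J_0$ from Lemma 9, and increase $J_0$ so that $2^{1-J_0}\le|Y|/2$. Then $Y$ contains disjoint open intervals of lengths $|Y|\epsilon_J/2+2^{-J}$, one for each $J\ge J_0$.

With $h=2^{-J-2}$, the $J$th interval contains cells $[2lh,(2l+2)h]$ of total length at least $|Y|\epsilon_J/2$. Set $\theta=\kappa$ on the right halves of these cells, for all $J$ at once, and set $\theta=1$ elsewhere. Summing Lemma 9 over the cells of level $J$ gives
$$
\|(I-P_{J-1})w_J\|_E^2\ge c\,\epsilon_J .
$$
Now apply (10). ∎

Theorems 1 and 2 together give an exact characterization.

**Corollary 1.** *In the setting of Definition 2, fix $m_k=m\ge1$. A nonnegative sequence $(\epsilon_J)$ satisfies $\epsilon_J=O(\|E_J\|_E)$ as $J\to\infty$ for some coefficient $\theta$ if and only if $\sum_J\epsilon_J<\infty$.*

**Remark 1.** For this example and fixed $m$, three further consequences follow.

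- **There is no rate at individual levels.** Given positive $\omega_J\to0$, take $\epsilon_J=\omega_J^{1/2}$ on a sufficiently sparse subsequence, and zero elsewhere. The resulting coefficient has $\limsup_J\|E_J\|_E/\omega_J=\infty$.
- **The number of slow levels has a sharp order.** By Theorem 1, $\|E_J\|_E\ge\varepsilon$ on at most $C_m/\varepsilon$ levels. Taking the nonzero $\epsilon_J$ equal in Theorem 2 produces at least $c_m/\varepsilon$ such levels when $\varepsilon$ is small.
- **The worst case on one level is exponential in $m$.** For $J\ge J_0$ we have $c\,\delta_0^{2m}\le\sup_\theta\|E_J\|_E\le\delta^{2m}$. In particular, the convergence to zero is not uniform in the coefficient.

### 4.2. Local refinement: nested subdomains and approximate subsolvers

The remaining application in [1] uses, on level $k$, the subspaces $V_0$ and $V_i(\Omega_i)$ for $1\le i\le k$. The problem on $V_0$ is solved exactly. On $V_i(\Omega_i)$, one Richardson step of size $1/(k\lambda^i)$ is taken, where $\lambda^i$ is the largest eigenvalue of the subspace operator.

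The resulting operators $T^i$, $i\ge1$, are $a$-symmetric, satisfy $0\le T^i\le k^{-1}I$, and vanish on the $a$-orthogonal complement of $V_i$. The smoothing error operator is
$$
S_k=(I-T^k)\cdots(I-T^1)(I-P_0)(I-T^1)\cdots(I-T^k).
$$

**Proposition 1.** *For this smoother, if $V_J\ne V_{J-1}$, then $\|E_J\|_E\ge1-4m_J/J$.*

*Proof.* Choose $v\in V_J$ with $\|v\|_E=1$ that is $a$-orthogonal to $V_{J-1}$. Write $E_J$ as the product of its smoothing substeps and its coarse correction. All factors are nonexpansive. They all fix $v$, except possibly the $4m_J$ copies of $I-T^J$. Telescoping gives $\|E_Jv-v\|_E\le4m_J/J$. ∎

Thus, as long as refinement continues, a level-independent bound for this smoother requires $m_J$ to grow at least linearly in $J$. Indeed, if $m_J/J\to0$ along a subsequence, then $\|E_J\|_E\to1$ along it.

## 5. Conclusions

For the planar V-cycle with exact Schwarz smoothing under Assumption 1, one smoothing step per level makes the contraction numbers summable. This holds for measurable uniformly elliptic coefficients and arbitrary hanging nodes, so the quadratic smoothing schedule of [1] is not needed in this setting. The example of Section 4.1 shows that no stronger decay holds for all coefficients.

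These results concern contraction numbers and not cost, since the subdomain problems grow with the level. We do not claim that the factor $N$ or the value of $\delta$ is optimal. Subdomains that align only with finer meshes are not covered.

The three-dimensional case also remains open. There, interfaces cross along edges, so the number of balls in each generation of the covering in Lemma 7 is no longer bounded.
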